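# A Symmetrisation Inequality for Dependent Gaussian Data, with Finite Sample Bounds for System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider identification by minimising an empirical cost whose $t$-th term is a function of a vector $z(t)$, where $z(1),\dots,z(N)$ are jointly Gaussian. The model structure may be nonlinear and the criterion discontinuous. We show that the largest gap between the empirical and the theoretical cost has the same $L^p$ norms as its randomly signed version, to within a factor $7\sqrt\kappa$. Here $\kappa$ is the condition number of the joint covariance after each $z(t)$ has been whitened, and the dimension of $z(t)$ plays no role.

For a bounded loss of Pollard dimension $d$, the gap is therefore at most $C\sqrt{\tau(d+\log(1/\delta))/N}$ with probability $1-\delta$, where $\tau$ depends on the covariances only. We prove that $\tau=N^{o(1)}$ for every α-mixing Gaussian process, and that $\tau$ is bounded if $\sum_j\alpha(2^j)<\infty$. For a stationary Gaussian process of finite dimension, a bounded spectral density is enough and no mixing is needed. In the scalar case, with time-varying losses allowed, this condition is also necessary for a worst-case root mean square gap of order $N^{-1/2}$.

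**Keywords:** System identification, finite sample properties, symmetrisation, Pollard dimension, Gaussian processes

## 1 Introduction

This paper is about how far an empirical identification cost can stray from its expectation, uniformly over a model class, when the number of data points is finite.

Weyer and Campi (1999) bounded this gap for linear models, the quadratic criterion and Gaussian noise; see also Campi and Weyer (2002). They combined a net in the parameter space with continuity estimates and exponential inequalities for α-mixing processes. They proposed other criteria and nonlinear model structures as the next step, and they contrasted their method with those based on the Vapnik-Chervonenkis (VC) or Pollard dimension.

For independent data, one tool handles all criteria and model structures at once. The symmetrisation inequality says that the size of the gap changes by at most a factor of two when the terms of the cost are given random signs. The VC bounds follow from it, and so do bounds computable from the data. Its proof exchanges individual observations with those of an independent sample. For dependent data such an exchange alters the joint law, and the usual remedy is to approximate the data by independent blocks, which requires β-mixing.

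Our main result (Section 2) is that symmetrisation is valid for dependent Gaussian data under a condition on the covariances alone. We connect the sample to an independent copy through a short chain of intermediate samples, built so that neighbours in the chain can exchange observations freely. There is no approximation error, and the result reaches processes that are not mixing at all.

Throughout, $C$ and $c$ denote positive universal constants which may change from line to line, and $\|X\|_p=(E|X|^p)^{1/p}$.

### 1.1 The data generation mechanism

Let $z(1),\dots,z(N)$ be jointly Gaussian vectors, each with finitely or countably many components. The means are arbitrary and stationarity is not assumed. Whatever enters the cost at time $t$ must be deterministic or a measurable function of $z(t)$. The vector $z(t)$ itself need not be observed.

The basic example is the system
$$y(t)=G_0u(t)+H_0e(t),\tag{1}$$
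with deterministic input $u$, Gaussian white noise $e$, and $z(t)=(y(t),\dots,y(t-m))$. Gaussian inputs and linear feedback are covered by adding input samples to $z(t)$. Quantised or otherwise statically distorted measurements are covered because they are functions of $z(t)$.

For a nonempty set $I\subset\{1,\dots,N\}$, let $a(I)\le1\le b(I)$ be the best constants such that
$$a(I)\sum_{t\in I}\operatorname{Var}\xi_t\le\operatorname{Var}\sum_{t\in I}\xi_t\le b(I)\sum_{t\in I}\operatorname{Var}\xi_t\tag{2}$$
whenever each $\xi_t$ is a finite linear combination of the components of $z(t)$. Put
$$\kappa(I)=b(I)/a(I),\qquad b_N=b(\{1,\dots,N\}).$$

In finite dimension, $a(I)$ and $b(I)$ are the extreme eigenvalues of the joint covariance matrix after each $z(t)$ has been whitened separately. Suppose that $z$ is stationary, with spectral density $\Phi$ and nonsingular covariance $\Gamma=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi$. By Parseval's identity,
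$$b_N\le\operatorname*{ess\,sup}_\omega\|\Gamma^{-1/2}\Phi(\omega)\Gamma^{-1/2}\|,\tag{3}$$
and in the scalar case $\kappa(I)\le\operatorname{ess\,sup}\Phi/\operatorname{ess\,inf}\Phi$.

If successive vectors $z(t)$ share random components, the whole sample has $\kappa=\infty$. We therefore allow it to be split, and define
$$\tau=\min\Big\{\sum_j\kappa(I_j):\ I_1,I_2,\dots\text{ is a partition of }\{1,\dots,N\}\Big\}.\tag{4}$$
We have $1\le\tau\le N$, and $\tau=1$ for independent data. The ratio $N/\tau$ will act as the effective number of data points.

### 1.2 Model class

The models are indexed by $\theta$ in a set $\Theta$, and the true system need not be among them. Model $\theta$ incurs at time $t$ a measurable loss
$$\ell_t(\theta)=\ell(\theta,t,z(t)),$$
typically a function of the prediction error $y(t)-\hat y(t,\theta)$. Through the argument $t$, the predictor may use the entire deterministic input.

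We assume that $|\ell(\theta,t,z)|\le F(t,z)$ for all $\theta$, where $F_t=F(t,z(t))$ is integrable. We also assume that each $\ell(\theta,\cdot,\cdot)$ is a pointwise limit of a sequence from a fixed countable subclass. All suprema below then reduce to countable ones.

The Pollard dimension of the class is the VC dimension of the family of sets $\{(t,z,r):r<\ell(\theta,t,z)\}$, $\theta\in\Theta$. Where it is used, $d\ge1$ denotes an upper bound on it.

### 1.3 The identification criterion

The empirical and theoretical costs are
$$V_N(\theta)=\frac1N\sum_{t=1}^N\ell_t(\theta),\qquad \bar V_N(\theta)=\frac1N\sum_{t=1}^NE\ell_t(\theta).$$
Their minimisers, when they exist, are denoted by $\hat\theta_N$ and $\bar\theta_N$. They satisfy
$$\bar V_N(\hat\theta_N)-\bar V_N(\bar\theta_N)\le2\Delta_N,\qquad \Delta_N:=\sup_\theta|V_N(\theta)-\bar V_N(\theta)|.\tag{5}$$

Let $\sigma_t$ be independent fair signs, independent of the data, and let $E_\sigma$ denote expectation over these signs. Define
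$$\Delta(I)=\sup_\theta\Big|\sum_{t\in I}(\ell_t(\theta)-E\ell_t(\theta))\Big|,$$
$$R^\circ(I)=\sup_\theta\Big|\sum_{t\in I}\sigma_t(\ell_t(\theta)-E\ell_t(\theta))\Big|,\qquad R(I)=\sup_\theta\Big|\sum_{t\in I}\sigma_t\ell_t(\theta)\Big|.$$
Then $N\Delta_N=\Delta(\{1,\dots,N\})\le\sum_j\Delta(I_j)$ for every partition.

## 2 The main result

The assumptions of Section 1 are in force throughout, and $0<\delta<1$. The first theorem places no restriction on the complexity of the model class.

**Theorem 2.1** *Suppose that $\kappa=\kappa(I)<\infty$.*

*(i) For $1\le p<\infty$,*
$$\frac{\|R^\circ(I)\|_p}{7\sqrt\kappa}\ \le\ \|\Delta(I)\|_p\ \le\ 7\sqrt\kappa\,\min\{\|R^\circ(I)\|_p,\|R(I)\|_p\}.$$

*(ii) If $0\le\ell\le1$, then with probability at least $1-\delta$,*
$$\Delta(I)\le7\sqrt\kappa\,E_\sigma R(I)+33\,\kappa\sqrt{|I|\log(1/\delta)}.$$

Part (i) determines the size of the gap for each individual model class and criterion, up to factors depending on $\kappa$ alone. The bound in part (ii) is a function of the observed losses once an upper bound on $\kappa$ is known.

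**Theorem 2.2** *Suppose that the Pollard dimension is at most $d$. For $2\le p<\infty$,*
$$\|\Delta_N\|_p\le C\sqrt{\frac{\tau(d+p)}N}\,\Big(\frac1N\sum_{t=1}^N\|F_t\|_p^2\Big)^{1/2}.\tag{6}$$
*If $0\le\ell\le1$, then with probability at least $1-\delta$ we have $\Delta_N\le\epsilon$ and $\bar V_N(\hat\theta_N)-\bar V_N(\bar\theta_N)\le2\epsilon$, where*
$$\epsilon=C\sqrt{\frac{\tau\,(d+\log(1/\delta))}N}.\tag{7}$$

Inequality (6) admits unbounded criteria such as the quadratic one.

It remains to evaluate $\tau$. Below, $\alpha(k)$ are the α-mixing coefficients of $z(1),\dots,z(N)$. They are defined in Appendix A and vanish for $k\ge N$.

**Theorem 2.3** *We always have $\tau\ge b_N$. In addition:*

*(a) If $k\ge1$ is an integer with $\alpha(k)\le1/26$, then*
$$\tau\le k\exp\Big(151\sum_{j\ge0}\alpha(2^jk)\Big).$$
*Hence $\tau=N^{o(1)}$ for samples from any fixed α-mixing Gaussian process, and $\tau$ is bounded in $N$ if the coefficients of that process satisfy $\sum_j\alpha(2^j)<\infty$.*

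*(b) If every $z(t)$ has at most $\nu$ components, then $\tau\le C\nu^2b_N$.*

*(c) Let $x(t+1)=Ax(t)+w(t)$ in $\mathbb R^n$, where $w$ is Gaussian white noise and the eigenvalues of $A$ have modulus at most $\eta<1$. Let $x$ be stationary or started from rest. If $z(t)$ is an affine function, possibly depending on $t$, of $x(t),\dots,x(t-m)$, then*
$$\tau\le C\Big(m+\frac n{1-\eta}\Big).$$

For the mechanism studied by Weyer and Campi this gives the following.

**Corollary 2.4** *Let the data come from (1), with $H_0\ne0$ and $H_0e$ stationary. Let the loss take values in $[0,1]$, have Pollard dimension at most $d$, and involve no outputs other than $y(t),\dots,y(t-m)$.*

*If $H_0$ is rational of order $n_0\ge1$, with poles of modulus at most $\eta<1$, then Theorem 2.2 holds with*
$$\epsilon=C\sqrt{\Big(m+\frac{n_0}{1-\eta}\Big)\frac{d+\log(1/\delta)}N}.$$
*If $m=0$, as for output error models, and $H_0$ is any filter with bounded frequency response, it holds with*
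$$\epsilon=C\,\frac{\|H_0\|_{\mathcal H_\infty}}{\|H_0\|_{\mathcal H_2}}\sqrt{\frac{d+\log(1/\delta)}N}.$$

**Proof:** For the first claim, let $r$ be $e$ filtered by the inverse of the denominator of $H_0$. Apply Theorem 2.3(c) to $x(t)=(r(t),\dots,r(t-n_0))$. For the second, apply Theorem 2.3(b) and (3) with $\nu=1$. ∎

The last theorem shows that, for every stationary scalar process, the worst-case gap has been found up to a universal factor.

**Theorem 2.5** *Let $z$ be a stationary scalar Gaussian process with zero mean and unit variance. Let $\Phi_{\max}$ be the essential supremum of its spectral density, with $\Phi_{\max}=\infty$ if it has no density. Let $W(N,d)$ be the supremum of $\|\Delta_N\|_2$ over all loss classes, time-varying ones included, with values in $[0,1]$ and Pollard dimension at most $d$. Then, for every integer $d\ge1$,*
$$c\sqrt{\Phi_{\max}d}\ \le\ \liminf_{N\to\infty}\sqrt N\,W(N,d)\ \le\ \sup_N\sqrt N\,W(N,d)\ \le\ C\sqrt{\Phi_{\max}d}.$$
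*In particular, $W(N,d)=O(N^{-1/2})$ if and only if $z$ has a bounded spectral density.*

Some comments may help in reading these statements. Formula (7) is the classical bound for independent data, with $N$ replaced by $N/\tau$. Apart from $\tau$ and $d$ it has no factor that grows with $N$. The confidence enters through $\log(1/\delta)$, however slowly the process forgets its past. In Corollary 2.4 the plant and the input are unrestricted, and $H_0$ may have zeros on the unit circle.

Two examples lie outside the reach of β-mixing arguments.

- Band-limited Gaussian noise with a flat spectrum on its band is perfectly predictable from its infinite past, so it is not even α-mixing. Its $\tau$ is bounded by part (b).
- Let $z(t)$ consist of infinitely many independent copies of a stationary first order autoregression with pole $\eta\in(0,1)$. All its β-mixing coefficients equal one. Its α-mixing coefficients decay geometrically, so $\tau$ is bounded by part (a).

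Pollard-type dimensions were applied to identification by Weyer, Williamson and Mareels (1999). Rates for VC classes under β-mixing are due to Yu (1994). Block versions of Theorem 2.1(ii) are due to Mohri and Rostamizadeh (2008), extending the independent case treated in Bartlett and Mendelson (2002). These methods add a multiple of a β-mixing coefficient to $\delta$. For a system of finite order they give the rate in $N$ of Corollary 2.4 up to logarithms, but they give nothing in the two examples above.

More recent work uses bracketing entropy, under β-mixing in Deb and Mukherjee (2024) and under geometric α-mixing in [27]. Adams and Nobel (2010) proved uniform convergence for countable VC classes and all stationary ergodic processes, without a rate. Stamouli, Ziemann and Pappas (2024) obtain the faster rate $1/N$ for the quadratic criterion, assuming a correctly specified and identifiable model. Our results do not replace theirs.

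The closest earlier inequality we know of is that of Dagan et al. (2019), who bound the gap by a Gaussian complexity when the logarithmic influences between observations are small. See [28] for Dobrushin's condition. A nondegenerate Gaussian law with dependent components satisfies neither condition, because its conditional means are unbounded. The sequential symmetrisation of Rakhlin, Sridharan and Tewari (2015) holds for all processes, but it compares $V_N$ with a sum of conditional expectations, and not with $\bar V_N$.

## 3 Derivation of the main result

In Lemmas 3.1 to 3.3 we fix $I$ with $\kappa=\kappa(I)<\infty$ and write $z=(z(t))_{t\in I}$. Let $M$ be the smallest odd integer with $M\ge\pi\sqrt{\kappa/8}$. Since $\kappa\ge1$,
$$3\le M\le3.12\sqrt\kappa,\qquad 1-\cos\frac\pi{2M}\le\frac{\pi^2}{8M^2}\le\frac1\kappa.\tag{8}$$

**Lemma 3.1** *There are jointly Gaussian samples $z^0,\dots,z^M$ with the following properties.*

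1. *Each $z^i$ has the law of $z$.*
2. *The samples $z^0$ and $z^M$ are independent.*
3. *For each $i<M$ and each $J\subset I$, the law of $(z^i,z^{i+1})$ is unchanged when $z^i(t)$ and $z^{i+1}(t)$ are exchanged for all $t\in J$.*

**Proof:** Let $K$ be the covariance of $z$, with blocks $K_{st}$, and let $K_0$ be its block diagonal part. Write $a=a(I)$, $b=b(I)$ and $\gamma=\cos(\pi/2M)$. By (2), $aK_0\preceq K\preceq bK_0$. By (8), $(1-\gamma)b\le a$. Hence
$$K_1=\frac{K-aK_0}\gamma,\qquad K_2=\frac{aK_0-(1-\gamma)K}\gamma$$
are positive semidefinite, and $K_1+K_2=K$.

Take independent centred Gaussian families $g,g',h,h'$, the first two with covariance $K_1$ and the last two with covariance $K_2$. When there are countably many components, these exist by Kolmogorov's extension theorem. Put
$$z^i=Ez+g\cos\frac{i\pi}{2M}+g'\sin\frac{i\pi}{2M}+h\cos\frac{i\pi}2+h'\sin\frac{i\pi}2.$$
Then
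$$\operatorname{Cov}(z^i,z^j)=K_1\cos\frac{(i-j)\pi}{2M}+K_2\cos\frac{(i-j)\pi}2.$$
For $i=j$ this equals $K$. For $|i-j|=M$ it vanishes, because $M$ is odd. This proves properties 1 and 2.

For $|i-j|=1$ it equals $\gamma K_1=K-aK_0$. So for $s\ne t$, the covariance of either of $z^i(s),z^{i+1}(s)$ with either of $z^i(t),z^{i+1}(t)$ is $K_{st}$. At a single time $t$, the two vectors have the same mean and the joint covariance
$$\begin{pmatrix}K_{tt}&(1-a)K_{tt}\\(1-a)K_{tt}&K_{tt}\end{pmatrix}.$$
An exchange therefore preserves all means and covariances, and hence the Gaussian law. ∎

**Comment on Lemma 3.1.** A Gaussian pair with property 3 is a knockoff pair in the sense of Barber and Candès (2015) and Candès et al. (2018). Passing to an independent copy by small rotations is the device of Maurey and Pisier (Pisier (1986)), used in discrete form by Kindler and O'Donnell (2012). A rotation at a single speed does not in general have property 3. The two speeds above are chosen so that every step is a knockoff pair while the end points are exactly independent.

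**Lemma 3.2** *Let $s_t,s'_t\in\{-1,1\}$ and $\mu_t(\theta)\in\mathbb R$ be deterministic, and let $\Theta$ be countable. For $1\le p<\infty$,*
$$\Big\|\sup_\theta\Big|\sum_{t\in I}s_t(\ell_t(\theta)-E\ell_t(\theta))\Big|\Big\|_p\le2M\,\Big\|\sup_\theta\Big|\sum_{t\in I}s'_t(\ell_t(\theta)-\mu_t(\theta))\Big|\Big\|_p.$$

**Proof:** Write $\ell^i_t(\theta)=\ell(\theta,t,z^i(t))$. By properties 1 and 2,
$$\ell^0_t(\theta)-E\ell_t(\theta)=E\big[\ell^0_t(\theta)-\ell^M_t(\theta)\,\big|\,z^0\big].$$
Jensen's inequality and the triangle inequality bound the left hand side of the lemma by
$$\Big\|\sup_\theta\Big|\sum_ts_t(\ell^0_t-\ell^M_t)\Big|\Big\|_p\le\sum_{i=0}^{M-1}\Big\|\sup_\theta\Big|\sum_ts_t(\ell^i_t-\ell^{i+1}_t)\Big|\Big\|_p.$$
By property 3 with $J=\{t:s_t\ne s'_t\}$, each term on the right is unchanged when $s$ is replaced by $s'$. Now write $\ell^i_t-\ell^{i+1}_t=(\ell^i_t-\mu_t)-(\ell^{i+1}_t-\mu_t)$, and use the triangle inequality and property 1. ∎

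**Proof of Theorem 2.1(i):** We may take $\Theta$ countable, and $2M\le7\sqrt\kappa$ by (8). For the upper bounds, apply Lemma 3.2 with $s\equiv1$ and with $\mu=E\ell$ or $\mu=0$. Raise the inequality to the power $p$ and average over $s'$. For the lower bound, take $s'\equiv1$ and $\mu=E\ell$, raise to the power $p$ and average over $s$. ∎

**Comment on Lemma 3.2.** Take a single model with a linear loss $\ell_t=\xi_t$. Then $\|\Delta(I)\|_2^2=\operatorname{Var}\sum\xi_t$ and $\|R^\circ(I)\|_2^2=\sum\operatorname{Var}\xi_t$. So a two-sided comparison with factor $L$, valid for all classes, forces $\kappa\le L^4$. Finiteness of $\kappa$ is thus necessary as well as sufficient.

The order $\sqrt\kappa$ cannot be lowered on either side. For $n\ge2$ scalars with common correlation $1/2$ we have $b=\kappa/2$, and for two scalars with correlation $a-1$ we have $1/a\ge\kappa/2$.

We next use McDiarmid's (1989) inequality in the following form. If a function $f$ of independent variables changes by at most $c_t$ when its $t$-th argument is changed, then
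$$Ee^{\lambda(f-Ef)}\le\exp\Big(\frac{\lambda^2}8\sum_tc_t^2\Big),\qquad\lambda\in\mathbb R.\tag{9}$$

**Lemma 3.3** *Let $f$ be a measurable function of the sample which changes by at most $L$ when one vector $z(t)$ is changed. Then, for all real $\lambda$,*
$$Ee^{\lambda(f(z)-Ef(z))}\le\exp(\lambda^2M^2L^2|I|/2).$$

**Proof:** Fix $i$. For a sign sequence $\sigma$, let $\zeta^\sigma(t)$ be $z^i(t)$ if $\sigma_t=1$, and $z^{i+1}(t)$ otherwise. By property 3, $f(z^i)-f(z^{i+1})$ has the same law as $f(\zeta^\sigma)-f(\zeta^{-\sigma})$ with random $\sigma$.

Given $z^i$ and $z^{i+1}$, the latter is an odd function of $\sigma$, so it has mean zero. It changes by at most $2L$ when one sign is changed. By (9),
$$Ee^{\lambda(f(z^i)-f(z^{i+1}))}\le\exp(\lambda^2L^2|I|/2).$$
Property 2 and two uses of Jensen's inequality give
$$Ee^{\lambda(f(z)-Ef(z))}\le Ee^{\lambda(f(z^0)-f(z^M))}\le\frac1M\sum_{i=0}^{M-1}Ee^{\lambda M(f(z^i)-f(z^{i+1}))},$$
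and the claim follows. ∎

**Comment on Lemma 3.3.** Concentration of this kind also follows from approximate tensorisation of entropy; see Ascolani, Lavenant and Zanella (2024). It controls fluctuations about the mean only. The mean of $\Delta(I)$ is what requires Lemma 3.2.

**Proof of Theorem 2.1(ii):** Let $f=\Delta(I)-2M\,E_\sigma R(I)$. Lemma 3.2 with $p=1$ gives $Ef\le0$, and Lemma 3.3 applies with $L=1+2M$. By the Chernoff bound, with probability at least $1-\delta$,
$$f\le M(1+2M)\sqrt{2|I|\log(1/\delta)}.$$
Finally, (8) gives $\sqrt2\,M(1+2M)\le\frac{7\sqrt2}3M^2\le33\kappa$. ∎

**Proof of Theorem 2.2:** Fix a set $I$ and the data, and let $F_I=(\sum_{t\in I}F_t^2)^{1/2}$. By Theorem 2.6.7 of van der Vaart and Wellner (1996), for $0<r<1$ the vectors $(\ell_t(\theta))_{t\in I}$ can be covered by $(C/r)^{2d}$ Euclidean balls of radius $rF_I$. Dudley's entropy bound (their Corollary 2.2.8) then gives $E_\sigma R(I)\le C\sqrt d\,F_I$.

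Changing $\sigma_t$ alters $R(I)$ by at most $2F_t$. So (9) yields
$$(E_\sigma R(I)^p)^{1/p}\le C\sqrt{d+p}\,F_I.$$
Minkowski's inequality in $L^{p/2}$ gives $\|F_I\|_p^2\le\sum_{t\in I}\|F_t\|_p^2$. For a partition attaining the minimum in (4), Theorem 2.1(i) now shows that
$$N\|\Delta_N\|_p\le C\sqrt{d+p}\,\sum_j\sqrt{\kappa(I_j)}\,\Big(\sum_{t\in I_j}\|F_t\|_p^2\Big)^{1/2}.$$
The Cauchy-Schwarz inequality gives (6).

If $0\le\ell\le1$, take $F=1$ and $p=\max\{2,\log(1/\delta)\}$. By Markov's inequality, $P(\Delta_N>e\|\Delta_N\|_p)\le e^{-p}\le\delta$. Together with (5), this proves the rest. ∎

To dispense with the lower bound in (2), we use the solution of the Kadison-Singer problem.

*If $X_t$ are finitely many positive semidefinite matrices with $\|\sum_tX_t\|\le\beta$ and $\operatorname{tr}X_t\le\gamma$, then for every integer $r\ge1$ the indices can be split into at most $r$ sets $J$, each with $\|\sum_{t\in J}X_t\|\le(\sqrt{\beta/r}+\sqrt\gamma)^2$.*

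For matrices of rank one, which is all that scalar data require, this is Corollary 1.5 of Marcus, Spielman and Srivastava (2015). The extension to arbitrary rank is due to Cohen (2016) and Brändén (2018); see also Xu, Xu and Zhu (2023). The usual normalisation, in which the sum is the identity, is reached by scaling and adding rank one matrices of small trace.

Let $Y$ be a positive semidefinite block matrix with $\|Y\|\le\beta$, whose diagonal blocks have trace at most $\gamma$. Let $P_t$ be the projection on block $t$, and take $X_t=Y^{1/2}P_tY^{1/2}$. We obtain a partition into at most $r$ sets whose principal submatrices satisfy
$$\|Y_J\|\le(\sqrt{\beta/r}+\sqrt\gamma)^2.\tag{10}$$

**Lemma 3.4** *If every $z(t)$ has at most $\nu$ components, then $\{1,\dots,N\}$ can be split into at most $C\nu^2b_N$ sets, each with $\kappa\le3$.*

**Proof:** Replace each $z(t)$ by a standard normal vector, of dimension at most $\nu$, whose components span the same centred variables. The joint covariance $\Sigma$ then has identity diagonal blocks and norm at most $b=b_N$. We split three times.

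*Step 1.* Apply (10) to $\Sigma$ with $\gamma=\nu$ and $r=\lceil b/\nu\rceil$. Each resulting set $I$ satisfies $\|\Sigma_I\|\le b':=\min\{b,4\nu\}$.

*Step 2.* Give each pair $s\ne t$ in $I$ the weight $\|\Sigma_{st}\|_F^2$, the squared Frobenius norm. The total weight at $t$ is at most $\operatorname{tr}(\Sigma_I^2)_{tt}\le b'\nu$. Colour $I$ with $\lceil16b'\nu\rceil$ colours so as to minimise the total weight of pairs of equal colour. Each $t$ then has weight at most $1/16$ towards its own colour, since otherwise recolouring $t$ would lower the total. On each colour class $J$, the matrix $Z=\Sigma_J-\mathrm{Id}$ therefore satisfies $\operatorname{tr}(Z^2)_{tt}\le1/16$ for all $t\in J$.

*Step 3.* Let $Y=\varphi(Z)$, where $\varphi(x)=\max\{|x|-1/4,0\}$. Since $0\le\varphi(x)\le x^2$, the matrix $Y$ is positive semidefinite and its diagonal blocks have trace at most $1/16$. Moreover, $\|Y\|\le b'$ and
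$$-\tfrac14\mathrm{Id}-Y\preceq Z\preceq\tfrac14\mathrm{Id}+Y.$$
Apply (10) to $Y$ with $r=\lceil16b'\rceil$. Each resulting set $J'$ has $\|Y_{J'}\|\le1/4$. Hence $\|\Sigma_{J'}-\mathrm{Id}\|\le1/2$, and $\kappa(J')\le3$.

The total number of sets is at most $C\lceil b/\nu\rceil(b')^2\nu$. This is at most $Cb\nu^2$, both when $b\ge\nu$ and when $b<\nu$. ∎

**Comment on Lemma 3.4.** For $\nu=1$ the lemma is known. It is the quantitative form of the Feichtinger conjecture in Bownik et al. (2019).

**Proof of Theorem 2.3:** For any partition, the triangle and Cauchy-Schwarz inequalities give $b_N\le\sum_jb(I_j)\le\sum_j\kappa(I_j)$. So $\tau\ge b_N$. Part (b) is Lemma 3.4.

For (a) and (c), split the sample into residue classes modulo $k$, and let $\rho$ be the correlation coefficients defined in Appendix A. If $\rho(k)\le1/4$, Lemma A.1 gives
$$\tau\le k\exp\Big(24\sum_{j\ge0}\rho(2^jk)\Big).\tag{11}$$

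The bound in (a) follows from $\rho\le2\pi\alpha$, which is (12), since $2\pi/26<1/4$ and $48\pi<151$. For a fixed α-mixing process, $k$ can be chosen independently of $N$. The sum then has at most $1+\log_2N$ nonzero terms, and these are bounded by a fixed sequence tending to zero. So the sum is $o(\log N)$. It is bounded if $\sum_j\alpha(2^j)<\infty$.

For (c), take $h$ from Lemma A.2 and $k=m+h$. Then $\rho(2^jk)\le\rho(m+2^jh)\le4^{-2^j}$. The sum in (11) is at most $1/3$, so $\tau\le e^8(m+h)$. ∎

**Proof of Theorem 2.5:** The upper bound follows from (6), Theorem 2.3(b) and (3).

For the lower bound, let $n=\lfloor N/d\rfloor$ and
$$\Phi_n(\omega)=\frac1nE\Big|\sum_{t=1}^ne^{i\omega t}z(t)\Big|^2,\qquad\phi_n=\max_\omega\Phi_n(\omega).$$
The functions $\Phi_n$ are the Fejér means of the spectral measure and converge weakly to it. A bound on $\phi_n$ along a subsequence therefore implies that there is a spectral density obeying the same bound. Hence $\liminf\phi_n\ge\Phi_{\max}$.

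At a maximising $\omega$, one of the choices $v_t=\cos\omega t$ and $v_t=\sin\omega t$ gives $\operatorname{Var}\sum_{t\le n}v_tz(t)\ge n\phi_n/2$. Put
$$S_j=\sum_{t=1}^nv_t\operatorname{sign}z((j-1)n+t),\qquad j=1,\dots,d.$$
The variable $\operatorname{sign}z(t)-\sqrt{2/\pi}\,z(t)$ is uncorrelated with every $z(s)$, because $E[z(s)\mid z(t)]$ is a multiple of $z(t)$. Therefore $ES_j^2\ge n\phi_n/\pi$.

Take $\Theta=\{-1,1\}^d$. For $1\le t\le n$, define the loss at time $(j-1)n+t$ to be $(1+\theta_jv_t\operatorname{sign}z)/2$, and let the loss be zero after time $dn$. This class has at most $2^d$ members, so its Pollard dimension is at most $d$. It satisfies
$$N\Delta_N=\tfrac12\sum_{j=1}^d|S_j|.$$

If $\Phi_{\max}=\infty$, the term $j=1$ already shows that $\sqrt N\|\Delta_N\|_2\to\infty$. Otherwise, (6) for a single model, with Theorem 2.3(b), gives $\|S_j\|_4\le C\sqrt{n\Phi_{\max}}$. By Hölder's inequality, for all large $n$,
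$$E|S_j|\ge\frac{\|S_j\|_2^3}{\|S_j\|_4^2}\ge c\sqrt{n\Phi_{\max}}.$$
Summing over $j$ gives $\sqrt N\|\Delta_N\|_2\ge\sqrt N\,E\Delta_N\ge c\sqrt{\Phi_{\max}d}$ for all large $N$. ∎

## 4 Concluding remarks

For Gaussian data, bounding the gap between the empirical and theoretical costs separates into two problems. The model structure and the criterion enter through a randomly signed sum, exactly as for independent data. The dynamics enter through (2), which concerns only the variances of linear statistics. Nets in the parameter space and bounds on the Pollard dimension are then two ways of estimating the same signed sum.

The results have limits. Lemma 3.1 relies on a Gaussian law being fixed by its first two moments, and we claim nothing for other laws. Corollary 2.4 does not directly cover predictors that use the whole past of the output, such as Box-Jenkins predictors with a moving average noise part. For these one would expand the loss into terms of increasing memory and add the bounds (6). Theorem 2.5 concerns the uniform gap, and the excess cost in (5) can be smaller for particular classes. Finally, we do not know whether (6) holds with $b_N$ in place of $\tau$ and a constant independent of the dimension of $z(t)$.

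## A α-mixing and correlation coefficients

Let $\alpha(k)$ be the supremum of $|P(U\cap U')-P(U)P(U')|$ over all $s$, all events $U$ determined by $\{z(t):1\le t\le s\}$, and all events $U'$ determined by $\{z(t):s+k\le t\le N\}$. Let $\rho(k)$ be the corresponding supremum of the absolute correlation between finite linear combinations of the two groups. Both sequences are nonincreasing and vanish for $k\ge N$.

Standardised jointly Gaussian variables with correlation $r$ satisfy $P(\xi>0,\zeta>0)-\frac14=\frac1{2\pi}\arcsin r$. As observed by Kolmogorov and Rozanov (1960), this implies
$$\rho(k)\le2\pi\alpha(k).\tag{12}$$

The next lemma is a nonstationary, two-sided version of the dyadic variance estimates that go back to Ibragimov (1975).

**Lemma A.1** *If $\rho(k)\le1/4$ and $I$ is a residue class modulo $k$, then*
$$\kappa(I)\le\exp\Big(24\sum_{j\ge0}\rho(2^jk)\Big).$$

**Proof:** Put $r_j=\rho(2^jk)$. Take centred variables as in (2), not all zero. Number them consecutively as $\xi_i$, and set $\xi_i=0$ for all other $i\in\mathbb Z$. Define
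$$T_j(s)=\sum_{i=s}^{s+2^j-1}\xi_i,\qquad Q_j=2^{-j}\sum_{s\in\mathbb Z}ET_j(s)^2,\qquad q_j=2^{-j}\sum_{s\in\mathbb Z}E\,T_j(s)T_j(s+2^j).$$
Then $Q_0=\sum_i\operatorname{Var}\xi_i$. Also $Q_j\to\operatorname{Var}\sum_i\xi_i$ as $j\to\infty$, since $2^j-O(1)$ windows contain all the nonzero terms and only $O(1)$ other windows contain any of them.

From $T_{j+1}(s)=T_j(s)+T_j(s+2^j)$ we get $Q_{j+1}=Q_j+q_j$. The Cauchy-Schwarz inequality gives $|q_j|\le r_0Q_j\le Q_j/4$, so $Q_{j+1}\ge\frac34Q_j>0$.

Expand $q_{j+1}$ into four sums of products of half windows. The adjacent pair contributes $q_j/2$. In each of the other three pairs, the two windows are more than $2^j$ indices apart. Hence
$$|q_{j+1}|\le\tfrac12|q_j|+\tfrac32r_jQ_j.$$
The ratios $\gamma_j=|q_j|/Q_j$ thus satisfy $\gamma_0\le r_0$ and $\gamma_{j+1}\le\frac23\gamma_j+2r_j$. It follows that
$$\sum_j\gamma_j\le3\Big(r_0+2\sum_jr_j\Big)\le9\sum_jr_j.$$
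Since $|\log(1+x)|\le\frac43|x|$ for $|x|\le\frac14$, we obtain $|\log(Q_j/Q_0)|\le12\sum_ir_i$ for every $j$. Letting $j\to\infty$ bounds both $b(I)$ and $1/a(I)$ by $\exp(12\sum_ir_i)$. ∎

The last lemma bounds powers of a contraction through a Blaschke product, an approach found in Pták and Young (1980).

**Lemma A.2** *Under the assumptions of Theorem 2.3(c), there is an integer $1\le h\le Cn/(1-\eta)$ such that $\rho(m+ih)\le4^{-i}$ for all integers $i\ge1$.*

**Proof:** By the Markov property, $\rho(m+l)$ is at most the largest correlation between linear functions of $x(t)$ and $x(t+l)$, over all $t$.

It suffices to treat the stationary case. For a given vector $v$, the largest squared correlation of $v^Tx(t+l)$ with a linear function of $x(t)$ is the fraction of its variance contributed by $v^TA^lx(t)$. Starting from rest decreases this contribution and leaves that of the later noise unchanged.

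The stationary covariance $\Pi$ satisfies $A\Pi A^T\preceq\Pi$, so its range is invariant under $A$. Restrict to this range and choose coordinates in which $\Pi$ is the identity. Then $\|A\|\le1$, and the correlation in question is $\|A^l\|$. It remains to find $h$ with $\|A^h\|\le1/4$.

Let $B(\zeta)=\prod_i(\zeta-\lambda_i)/(1-\bar\lambda_i\zeta)$, where $\lambda_i$ are the eigenvalues of $A$ with multiplicity. By the Cayley-Hamilton theorem, $B(A)=0$. On the unit circle, $|B|=1$ and
$$\Big|\frac d{d\omega}B(e^{i\omega})\Big|=\sum_i\frac{1-|\lambda_i|^2}{|e^{i\omega}-\lambda_i|^2}\le\frac{2n}{1-\eta}.$$

Jackson's theorem states that a periodic function whose derivative is bounded by $L$ lies within $CL/h$, uniformly, of a trigonometric polynomial of degree at most $h$. So for some $h\le Cn/(1-\eta)$ there is such a polynomial $T$ with $|\bar B-T|\le1/4$ on the circle. The rational function
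$$g(\zeta)=\zeta^h-B(\zeta)\,\zeta^hT(\zeta)$$
has no poles in the closed unit disc. It satisfies $|g|=|\bar B-T|\le1/4$ on the circle, and $g(A)=A^h$. Von Neumann's inequality for contractions, $\|g(A)\|\le\max_{|\zeta|=1}|g(\zeta)|$, completes the proof. ∎
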